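\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
\Large{A converse to the Cauchy limit theorem for non-ergodic Ornstein-Uhlenbeck processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small \noindent {\bf Abstract}: For the process $dX_t=\theta X_tdt+dG_t$ with $\theta>0$, the least squares type estimator $\widetilde\theta_t=X_t^2/(2\int_0^tX_s^2ds)$ is asymptotically Cauchy for a large class of Gaussian noises $G$. We ask whether the noise has to be Gaussian. We prove that it does if $G$ is infinitely divisible with stationary ergodic increments, and that a single value of $\theta$ suffices. A similar converse holds without stationarity. For symmetric L\'evy noise the Cauchy law is extremal: as soon as $G$ has jumps, the Cauchy confidence interval asymptotically undercovers at every level above $50\%$. The converse rests on a complete list of the pairs of independent infinitely divisible variables whose quotient is a centered Cauchy variable. We also show that no Hermite process of order at least two gives the Cauchy limit. In discrete time, by contrast, we exhibit non-Gaussian i.i.d.\ errors that do give it.}

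\section{Introduction}

The Cauchy law has accompanied the estimation of explosive roots since the 1950s, nearly always together with a Gaussian assumption on the noise. The work closest to ours falls into three groups.
\begin{description}
\item{- } Explosive autoregression: White \cite{White} found the Cauchy limit for Gaussian errors. Anderson \cite{Anderson} showed that for general i.i.d.\ errors the limit is a quotient of two independent series, whose law depends on that of the errors. Blumensaat \cite{Blum} recently extended the quotient limit to mixing errors and the Cauchy limit to Gaussian ARMA errors. If the root tends slowly to one, the Cauchy limit also holds for non-Gaussian errors \cite{PM}.
\item{- } Non-ergodic Ornstein-Uhlenbeck processes: the Cauchy limit was proved in \cite{BEO} for fractional Brownian noise with $H>\frac12$. El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} obtained it for general Gaussian noise. Further Gaussian models are treated in \cite{EE} and \cite{Lu}.
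\item{- } Cauchy quotients: the quotient of two i.i.d.\ non-Gaussian variables can be Cauchy, as shown by Mauldon \cite{Mauldon}, Laha \cite{Laha1} and Steck \cite{Steck}. Normality can be recovered from the joint law of two quotients \cite{Kot}, or by assuming that all moments exist and that the Mellin transform has no zeros \cite{Laha2}.
\end{description}
Let $G$ be a c\`adl\`ag process with $G_0=0$, let $\theta>0$, and let $X$ solve
\begin{equation}\label{OU}
X_t=\theta\int_0^tX_s\,ds+G_t,\qquad t\ge0.
\end{equation}
We study the estimator of \cite{EEO},
\begin{equation}\label{est}
\widetilde\theta_t=\frac{X_t^2}{2\int_0^tX_s^2ds},
\end{equation}
which we set to $0$ when the denominator vanishes. Throughout, $\C$ is a standard Cauchy variable and $N$ a standard normal one. A variable is \emph{centered Cauchy} if it has the law of $c\,\C$ for some $c>0$. We say that \emph{the Cauchy limit holds at $\theta$} if, for some $c>0$,
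\begin{equation}\label{CL}
e^{\theta t}\big(\widetilde\theta_t-\theta\big)\law c\,\C\qquad\text{as }t\to\infty.
\end{equation}
Cauchy limits with a nonzero location are not considered here.

The statistic (\ref{est}) contains no stochastic integral, so it makes sense for any noise. Also, apart from Gaussianity and path regularity, the hypotheses under which \cite{EEO} proves (\ref{CL}) concern only the first two moments of $G$. This suggests the question: \emph{can (\ref{CL}) hold for a noise that is not Gaussian?} Anderson's work leads one to expect that some noises change the limit. The examples of Mauldon, Laha and Steck leave room for many others that do not. We know of no earlier treatment of this question.

We prove that within the class of infinitely divisible noises, (\ref{CL}) forces $G$ to be Gaussian. Theorem \ref{general} does this in the non-stationary setting of \cite{EEO}, and Theorem \ref{stationary} for stationary ergodic increments with only a logarithmic moment. Both use Proposition \ref{quot}, which solves the Cauchy quotient problem for infinitely divisible laws. Its solutions include a one-parameter family that is itself built from a non-ergodic Ornstein-Uhlenbeck process. Theorem \ref{extremal} then shows in which direction the limit moves when the noise has symmetric jumps.\\

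\noindent{\bf Examples of the process G.}

\emph{\underline{L\'evy and fractional L\'evy processes}}:\\
A L\'evy noise gives (\ref{CL}) only if it is a multiple of Brownian motion. Fractional and sub-fractional L\'evy processes satisfy all four assumptions $(\mathcal H1)$--$(\mathcal H4)$ of \cite{EEO}. Yet (\ref{CL}) fails for them at every $\theta$ if the driving process has jumps (see Section 3.1).

\emph{\underline{Hermite processes}}:\\
These have the covariance of fractional Brownian motion and need a different argument. For every order $q\ge2$, (\ref{CL}) fails at every $\theta$ (see Section 3.2).

\emph{\underline{Random walks}}:\\
At integer times, (\ref{OU}) is then an explosive autoregression. The converse of White's theorem is true for errors that are infinitely divisible or have a nonnegative characteristic function. An explicit density shows that it is false in general (see Section 3.3).

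\section{Limit law of the estimator}

Integrals of smooth functions against $dG$ are defined by integration by parts. Our basic assumption is one of subexponential growth.
\begin{itemize}
\item[$(\mathcal A1)$] For every $\varepsilon>0$, $\int_0^\infty e^{-\varepsilon s}G_s^2ds<\infty$ almost surely, and $e^{-\varepsilon t}G_t\to0$ in probability as $t\to\infty$.
\end{itemize}
It allows us to define
\[
\xi=\xi(\theta):=\int_0^\infty e^{-\theta s}dG_s=\theta\int_0^\infty e^{-\theta s}G_s\,ds,
\]
together with the processes
\begin{align*}
\eta_t&:=\int_0^te^{-\theta(t-s)}dG_s=G_t-\theta\int_0^te^{-\theta(t-s)}G_s\,ds,\\
U_t&:=\int_t^\infty e^{-\theta(s-t)}dG_s=\theta\int_t^\infty e^{-\theta(s-t)}G_s\,ds-G_t .
\end{align*}
For a random variable $\zeta$ we write $\phi_\zeta(u)=Ee^{iu\zeta}$ and $M_\zeta(s)=E|\zeta|^s$. Constants count as Gaussian variables. The letter $K$ denotes a finite constant that may change from line to line.

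\subsection{Necessity of Gaussian noise}

The process $G$ is \emph{infinitely divisible} if all its finite-dimensional laws are. In that case the variables above are jointly infinitely divisible, since they are limits in probability of linear combinations of the $G_s$. We shall use the following fact:
\begin{equation}\label{fact}
\text{an infinitely divisible vector with Gaussian coordinates is Gaussian.}
\end{equation}
Indeed, its L\'evy measure gives no mass to any of the sets $\{x_j\ne0\}$.

The first converse uses three assumptions.
\begin{itemize}
\item[$(\mathcal A2)$] $G$ is centered and $E(G_t^2)\le K(1+t)^K$ for all $t\ge0$.
\item[$(\mathcal A3)$] $\sup_{t\ge0}E(\eta_t^2)<\infty$.
\item[$(\mathcal A4)$] For every finite linear combination $F$ of the $G_s$ and every $b\in\R$,
\[
E\big(e^{iF+ib\eta_t}\big)-E\big(e^{iF}\big)E\big(e^{ib\eta_t}\big)\longrightarrow0\quad\text{as }t\to\infty.
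\]
\end{itemize}
For centered $G$, $(\mathcal A2)$ and $(\mathcal A3)$ follow from $(\mathcal H2)$ and $(\mathcal H3)$ of \cite{EEO}. If $G$ is also Gaussian, $(\mathcal A4)$ is equivalent to their $(\mathcal H4)$, that is, to
\begin{equation}\label{H4}
\lim_{t\to\infty}E(G_s\eta_t)=0\qquad\text{for all }s\ge0.
\end{equation}

\begin{theorem}\label{general}
Let $G$ be infinitely divisible and satisfy $(\mathcal A2)$. If $(\mathcal A3)$, $(\mathcal A4)$ and the Cauchy limit hold at $\theta$, then $\xi(\theta)$ is a non-degenerate Gaussian variable. If they hold at every $\theta$ in a nonempty open interval, then $G$ is a Gaussian process.
\end{theorem}

With stationary increments, one value of $\theta$ is enough and no variance is needed.
\begin{itemize}
\item[$(\mathcal A5)$] $G$ is indexed by $\R$, its law is invariant and ergodic under the shifts $G\mapsto G_{t+\cdot}-G_t$, and $E\log^+\sup_{0\le s\le1}|G_s|<\infty$.
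\end{itemize}

\begin{theorem}\label{stationary}
Let $G$ be infinitely divisible and satisfy $(\mathcal A5)$, and fix $\theta>0$. The Cauchy limit holds at $\theta$ if and only if $G$ is a nonzero centered Gaussian process satisfying (\ref{H4}). In that case $c=2\theta$.
\end{theorem}

\begin{remark}
Let $B$ be a Brownian motion and $A$ an independent standard exponential variable. The process $\sqrt A\,B$ is infinitely divisible, has the covariance of $B$, and gives the same estimator as $B$. So $(\mathcal A4)$ cannot be replaced by (\ref{H4}) in Theorem \ref{general}, and ergodicity cannot be dropped from Theorem \ref{stationary}.

One value of $\theta$ is not enough for the second part of Theorem \ref{general}. To see this, add to $B$ an independent centered Poisson multiple of a nonzero $f\in C_c^\infty(0,\infty)$ with $\int e^{-\theta s}f(s)ds=0$.
\end{remark}

Assumption $(\mathcal A2)$ clearly implies $(\mathcal A1)$. So does $(\mathcal A5)$, since by the Borel-Cantelli lemma it gives $\log^+|G_t|=o(|t|)$ almost surely as $|t|\to\infty$. Under $(\mathcal A5)$ we can therefore define $U_t$ for all real $t$, and also
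\[
W_t:=\int_{-\infty}^te^{-\theta(t-s)}dG_s=\theta\int_0^\infty e^{-\theta s}(G_t-G_{t-s})\,ds .
\]
The pair $(U,W)$ is stationary, $U_0=\xi$, $\eta_t=W_t-e^{-\theta t}W_0$, and
\begin{equation}\label{inv}
G_t=U_0-U_t+\theta\int_0^tU_s\,ds=W_t-W_0+\theta\int_0^tW_s\,ds .
\end{equation}

Both theorems rely on the next two statements, which are proved in the Appendix. The expansion in the first is the usual one \cite{Anderson,EEO}, here without moment assumptions.

\begin{lemma}\label{expansion}
Assume $(\mathcal A1)$. On the event $\{\xi\neq0\}$,
\[
e^{\theta t}\big(\widetilde\theta_t-\theta\big)-2\theta\,\frac{\eta_t}{\xi}\longrightarrow0\quad\text{in probability as }t\to\infty .
\]
If $\widetilde\theta_t\to\theta$ in probability, and in particular if (\ref{CL}) holds, then $P(\xi=0)=0$.
\end{lemma}

Let $Y$ solve $dY_t=Y_tdt+\sqrt2\,dB_t$ with $Y_0=0$, where the Brownian motion $B$ is independent of $N$. For $m\ge0$ put $\tau_m=\inf\{t\ge0:|Y_t|=m\}$.

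\begin{proposition}\label{quot}
Let $\xi$ and $\eta$ be independent infinitely divisible variables with $P(\xi=0)=0$. Then $\eta/\xi$ is centered Cauchy if and only if, up to exchanging $\xi$ and $\eta$ and multiplying each by a nonzero constant, either
\begin{itemize}
\item[(i)] $\xi=1$ and $\eta\eqlaw\C$, or
\item[(ii)] $\xi\eqlaw N+m$ and $\eta\eqlaw Ne^{\tau_m}$ for some $m\ge0$.
\end{itemize}
Every $m\ge0$ occurs, that is, $Ne^{\tau_m}$ is infinitely divisible. If $\eta/\xi$ is centered Cauchy and $\xi,\eta$ have the same law, or are both integrable and centered, then both are centered Gaussian.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{general}]
By $(\mathcal A3)$ there are times $t_n\to\infty$ along which $\eta_{t_n}$ converges in law. The limit $\eta$ is infinitely divisible. It is integrable and centered by uniform integrability. Since $\xi$ is a limit in probability of linear combinations of the $G_s$, $(\mathcal A4)$ extends to $F=a\xi$ for $a\in\R$. Hence $(\xi,\eta_{t_n})\law(\xi,\eta)$ with $\eta$ independent of $\xi$.

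By Lemma \ref{expansion}, $P(\xi=0)=0$ and $\eta/\xi$ is centered Cauchy. By $(\mathcal A2)$, $\xi$ is square integrable and centered. Proposition \ref{quot} now gives the first claim.

Suppose that this holds for all $\theta$ in an interval. By (\ref{fact}), the corresponding variables $\xi(\theta)$ span a closed Gaussian subspace of $L^2(\Omega)$. Let $Z$ be orthogonal to it. The Laplace transform of $s\mapsto E(ZG_s)$ vanishes on an interval, so this function vanishes almost everywhere. It is also right-continuous, because $G$ has right-continuous paths and is locally bounded in $L^2$. So it vanishes everywhere, and every $G_s$ belongs to the Gaussian subspace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stationary}]
Assume (\ref{CL}). The process $U$ is measurable, stationary, ergodic and infinitely divisible. Rosi\'nski and \.Zak \cite{RZ} proved that such a process is weakly mixing. By (\ref{inv}), $W_t$ is a fixed functional of the shifted path $U_{t+\cdot}$. Therefore, for all real $a,b$,
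\[
\frac1T\int_0^T\big|Ee^{iaU_0+ibW_t}-\phi_{U_0}(a)\phi_{W_0}(b)\big|\,dt\longrightarrow0 .
\]
Choose $t_n\to\infty$ along which the integrand tends to $0$ for all rational $a,b$. By tightness, $(\xi,\eta_{t_n})\law(\xi,\eta)$, where $\eta\eqlaw W_0$ is independent of $\xi$. By Lemma \ref{expansion}, $P(\xi=0)=0$ and $\eta/\xi$ is centered Cauchy. In particular $G$ is nonzero.

In both cases of Proposition \ref{quot}, one of $U_0,W_0$ is Gaussian and the other is symmetric. By stationarity and (\ref{fact}), one of the processes $U,W$ is Gaussian. Then (\ref{inv}) shows that $G$ is Gaussian, and that $EG_t=\theta t\,EU_0=\theta t\,EW_0$. This mean is zero because one of $U_0,W_0$ is symmetric.

It remains to treat a nonzero centered Gaussian $G$. By (\ref{inv}), $v:=E(U_0^2)>0$. The processes $(G_s)$ and $(-G_{-s})$ have the same covariance, so $E(W_0^2)=v$ as well. With $\rho_t=E(U_0W_t)/v$,
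\[
W_t/U_0\eqlaw\rho_t+\sqrt{1-\rho_t^2}\;\C .
\]
By Lemma \ref{expansion}, (\ref{CL}) holds if and only if $\rho_t\to0$, and then $c=2\theta$. If $\rho_t\to0$, then $E(U_sW_t)=v\rho_{t-s}\to0$ for every $s$, and (\ref{inv}) gives (\ref{H4}). Conversely, (\ref{H4}) gives $E(\xi\eta_t)\to0$, hence $\rho_t\to0$, by dominated convergence and the bound $\|G_s\|_2\le\sqrt v\,(2+\theta s)$.
\end{proof}

\subsection{Extremality of the Cauchy law}

We now compare the limit law with the Cauchy law, under the following assumption.
\begin{itemize}
\item[$(\mathcal A6)$] $G$ is a nonzero symmetric L\'evy process with $E\log^+|G_1|<\infty$.
\end{itemize}
The two-sided extension of a L\'evy process with this logarithmic moment satisfies $(\mathcal A5)$; see \cite[Theorem 25.18]{Sato} for the supremum.

\begin{theorem}\label{extremal}
Assume $(\mathcal A6)$, and let $\theta>0$ and $x>1$. The limit
\[
\ell(x):=\lim_{t\to\infty}P\big(e^{\theta t}|\widetilde\theta_t-\theta|>2\theta x\big)
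\]
exists, and
\begin{equation}\label{ineq}
P(|\C|>x)\le\ell(x)<\tfrac12 .
\end{equation}
Equality holds on the left if and only if $G$ is a multiple of Brownian motion. Every value allowed by (\ref{ineq}) is attained by a symmetric stable process.
\end{theorem}

The proof uses two lemmas, which are also established in the Appendix.

\begin{lemma}\label{mono}
Assume $(\mathcal A6)$. Then $\phi_\xi=e^{-\psi}$, where $\psi$ is even and restricts to an increasing bijection of $[0,\infty)$. On $(0,\infty)$, the function $\psi(u)/u^2$ is constant if $G$ has no jumps, and strictly decreasing otherwise.
\end{lemma}

\begin{lemma}\label{factor}
Let $\zeta_1,\zeta_2$ be i.i.d.\ symmetric variables whose characteristic function $\phi$ decreases to $0$ on $[0,\infty)$. Let $V_1,V_2$ be i.i.d.\ with $P(V_j>u)=\phi(u)$ for $u\ge0$. Then $P(\zeta_1=0)=0$ and
\[
\log|\zeta_1/\zeta_2|\eqlaw\log(V_1/V_2)+S,
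\]
where $S$ is independent of $(V_1,V_2)$ and has density $p(y)=\frac{2}{\pi^2}\log\coth\frac{|y|}2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{extremal}]
Split the integrals defining $\xi$ and $\eta_t$ at time $t/2$, and reverse time in the second. This gives $(\xi,\eta_t)\law(\xi,\xi')$, where $\xi'$ is an independent copy of $\xi$.

Let $\mathbf e_1,\mathbf e_2$ be independent standard exponential variables and put $V_j=\psi^{-1}(\mathbf e_j)$, so that $P(V_j>u)=\phi_\xi(u)$. By Lemma \ref{factor}, $P(\xi=0)=0$ and $\log|\xi'/\xi|$ has a symmetric density. Hence, by Lemma \ref{expansion},
\begin{equation}\label{ell}
\ell(x)=P(|\xi'/\xi|>x)=\tfrac12\,E\,g\big(\log(V_1/V_2)\big),\qquad g(d):=P(|S+d|>\log x).
\end{equation}
The function $g$ is even and continuous, is smaller than $1$, and tends to $1$ at infinity. It is strictly increasing on $[0,\infty)$, because $p$ is strictly decreasing in $|y|$ and so
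\[
g'(d)=p(\log x-d)-p(\log x+d)>0\qquad\text{for almost every }d>0.
\]
If $\mathbf e_1>\mathbf e_2$, then $V_1>V_2$, and Lemma \ref{mono} gives $\mathbf e_1/V_1^2\le\mathbf e_2/V_2^2$. The case $\mathbf e_2>\mathbf e_1$ is symmetric. Thus
\[
|\log(V_1/V_2)|\ge\tfrac12|\log(\mathbf e_1/\mathbf e_2)| .
\]
This is almost surely strict if $G$ has jumps. It is an equality if $G$ has none, and in that case $\xi'/\xi\eqlaw\C$. Inserting it in (\ref{ell}) proves (\ref{ineq}) and the equality statement.

For a symmetric $\alpha$-stable process, $\log(V_1/V_2)=\alpha^{-1}\log(\mathbf e_1/\mathbf e_2)$. So (\ref{ell}) increases continuously from $P(|\C|>x)$ to $\frac12$ as $\alpha$ decreases from $2$ to $0$.
\end{proof}

\begin{remark}
The Gaussian theory leads to the confidence interval $\widetilde\theta_t\pm2x\,\widetilde\theta_te^{-\widetilde\theta_tt}$, with nominal level $P(|\C|\le x)$. Under $(\mathcal A6)$ its coverage tends to $1-\ell(x)$, since $t(\widetilde\theta_t-\theta)\to0$ in probability. So any symmetric jumps make it too short, at every nominal level above $\frac12$.

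For example, let $G$ be compound Poisson with rate $\theta$ and standard Laplace jumps. Then $\phi_\xi(u)=(1+u^2)^{-1/2}$, so $\xi$ is distributed as a product of two independent normal variables, and $\xi'/\xi$ as a product of two independent Cauchy variables. The nominal $95\%$ interval then has limiting coverage of about $88.7\%$.

Symmetry cannot be dropped: for $G_t=B_t+\mu t$ one has $\ell(x)\to0$ as $\mu\to\infty$.
\end{remark}

\section{Applications to non-Gaussian processes}

Two of our examples need a criterion that does not assume infinite divisibility. The idea of identifying the normal law through a zero-free Mellin transform is due to Laha \cite{Laha2}. Here the absence of zeros is deduced from properties of the characteristic functions, and the two laws may differ.

\begin{lemma}\label{laha}
Let $\xi,\eta$ be independent, with $P(\xi=0)=0$ and $\eta/\xi$ centered Cauchy. Assume one of the following.
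\begin{itemize}
\item[(a)] $\phi_\xi\ge0$ and $\phi_\eta\ge0$.
\item[(b)] For $\zeta=\xi$ and $\zeta=\eta$, and for all $p\ge1$, $\int_0^\infty u^p|\phi_\zeta(u)|du<\infty$ and $\|\zeta\|_p\le Kp^K$.
\end{itemize}
Then $|\xi|$ and $|\eta|$ are distributed as multiples of $|N|$.
\end{lemma}

\begin{proof}
After scaling, $\eta/\xi\eqlaw\xi/\eta\eqlaw\C$. Conditioning on $\xi$ gives $E\re\phi_\eta(u/|\xi|)=e^{-u}$ for $u>0$. Multiplying by $u^{s-1}$ and integrating, we obtain
\begin{equation}\label{gamma}
M_\xi(s)\int_0^\infty v^{s-1}\re\phi_\eta(v)\,dv=\Gamma(s).
\end{equation}
Under (a), this holds for real $s>0$ by Tonelli's theorem, so both factors are finite. Since $\phi_\eta\ge\frac12$ on some interval $[0,\delta]$, we also get $M_\xi(p)\le2\delta^{-p}\Gamma(p+1)$. The same holds with $\xi$ and $\eta$ exchanged, so (a) implies (b).

Under (b), Fubini's theorem gives (\ref{gamma}) for $\re s>0$. Hence $M_\xi$ has no zeros in that half-plane, and neither has $M_\eta$. For $|\re s|<1$ we have
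\[
M_\eta(s)M_\xi(-s)=E|\C|^s=M_N(s)M_N(-s),\qquad M_N(s)=\frac{2^{s/2}}{\sqrt\pi}\,\Gamma\Big(\frac{s+1}2\Big).
\]
Here finiteness follows from the case of real $s$. Thus $M_\xi$ and $M_\eta$ are holomorphic and zero-free on $\{\re s>-1\}$. The functions
\[
\frac{M_\eta(s)}{M_N(s)}\quad(\re s>-1),\qquad\frac{M_N(-s)}{M_\xi(-s)}\quad(\re s<1)
\]
agree on the common strip and define a zero-free entire function. Write it as $e^{h}$, where $h(s)=\sum_{n\ge0}a_ns^n$ has real coefficients and $a_0=0$.

Let $L(r)=K(1+r)\log(2+r)$ with $K$ large. By (b) and Stirling's formula, $\re h(s)\le L(|s|)$ when $\re s\ge0$, and $\re h(s)\ge-L(|s|)$ when $\re s\le0$. Therefore, for every angle $\omega$,
\[
F_r(\omega):=\cos\omega\,\re h(re^{i\omega})=\frac{a_1r}2+\frac12\sum_{k\ge1}\big(a_{k-1}r^{k-1}+a_{k+1}r^{k+1}\big)\cos k\omega\ \le\ L(r).
\]
Since $|F_r|=2F_r^+-F_r$, the mean of $|F_r|$ is $O(r\log r)$ as $r\to\infty$. The same bound then holds for each Fourier coefficient, so $a_{k+1}=0$ for all $k\ge1$. Hence $M_\eta(s)=M_\xi(s)=e^{a_1s}M_N(s)$, which proves the lemma.
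\end{proof}

\begin{remark}
Case (a) and Cram\'er's decomposition theorem give a characterization of the normal law with no side conditions. If $\zeta_1,\dots,\zeta_4$ are i.i.d.\ and $(\zeta_1-\zeta_2)/(\zeta_3-\zeta_4)\eqlaw\C$, then the $\zeta_j$ are Gaussian.
\end{remark}

\subsection{L\'evy and fractional L\'evy processes}

Let $L$ be a centered, square integrable, two-sided L\'evy process, and let $H\in(\frac12,1)$. The fractional L\'evy process \cite{Marq} and its sub-fractional version are
\[
L^H_t=\int_\R\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,dL_s,\qquad S^H_t=\frac{L^H_t+L^H_{-t}}{\sqrt2}.
\]
They have H\"older continuous versions. Up to a constant, their covariances are those of fractional and sub-fractional Brownian motion.

\begin{proposition}
(i) Let $G$ be a L\'evy process with $E\log^+|G_1|<\infty$, and fix $\theta>0$. The Cauchy limit holds at $\theta$ if and only if $G$ is a nonzero multiple of Brownian motion.

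(ii) Let $G=L^H$ or $G=S^H$, where $L$ has jumps. Then the Cauchy limit fails at every $\theta>0$.
\end{proposition}

\begin{proof}
Part (i) follows from Theorem \ref{stationary}.

In (ii), $G$ is infinitely divisible and satisfies $(\mathcal A2)$. The processes $U$ and $W$ attached to $L^H$ are moving averages of $L$ with kernels in $L^2(\R)$. Up to a term of $L^2$ norm $O(e^{-\theta t})$, $\eta_t$ equals $W_t$ when $G=L^H$, and $(W_t-U_{-t})/\sqrt2$ when $G=S^H$. So $\eta_t=\int f_t\,dL$, where $f_t$ is bounded in $L^2(\R)$ and $\int_{-R}^Rf_t^2\to0$ for every $R$. This gives $(\mathcal A3)$. It also gives $(\mathcal A4)$: approximate $F$ by an integral over $[-R,R]$ and use the independence of the increments of $L$.

Now $\xi=\int f\,dL$ for some $f\in L^2(\R)$. Its L\'evy measure is the image of $ds\,\nu(dy)$ under $(s,y)\mapsto f(s)y$, restricted to $\R\setminus\{0\}$, where $\nu\ne0$ is the L\'evy measure of $L$. So $\xi$ is either zero or non-Gaussian, and Theorem \ref{general} applies.
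\end{proof}

\subsection{Hermite processes}

Let $q\ge2$, $H\in(\frac12,1)$ and $\beta=\frac12-\frac{1-H}q$, and put $g_s(x)=(s-x)_+^{\beta-1}$. Let $I_q$ be the $q$-th multiple integral with respect to a two-sided Brownian motion. Up to a constant factor, the Hermite process of order $q$ is the continuous version of
\[
Z^{q,H}_t=I_q\Big(\int_0^tg_s^{\otimes q}\,ds\Big),
\]
see \cite{Tudor}. The case $q=2$ is the Rosenblatt process.

\begin{proposition}
If $G=Z^{q,H}$ with $q\ge2$, then the Cauchy limit fails at every $\theta>0$.
\end{proposition}

\begin{proof}
The increments of $G$ are a factor of the Brownian shift, so they are mixing. Together with Kolmogorov's criterion, this gives $(\mathcal A5)$. It also gives $(\xi,\eta_t)\law(\xi,\eta)$, where $\eta\eqlaw W_0$ is independent of $\xi$. Both $\xi$ and $W_0$ have the form
\[
F=I_q(f),\qquad f=\int_\R w(s)\,g_s^{\otimes q}\,ds\neq0,
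\]
where $w(s)=e^{-\theta|s|}$ on one half-line and $w=0$ on the other. Two standard facts on Wiener chaos \cite{NP} are that $\|F\|_p\le(p-1)^{q/2}\|F\|_2$ for $p\ge2$, and that $E(F^4)>3(EF^2)^2$ when $q\ge2$ and $f\ne0$. By the second, $|F|$ is not distributed as a multiple of $|N|$. In view of Lemmas \ref{expansion} and \ref{laha}(b), it is enough to show that $\phi_F$ decays faster than every power.

Fix $n$. Choose smooth nonzero functions $b_1,\dots,b_n\ge0$ with disjoint compact supports in the half-line $\{w>0\}$, and put
\[
h_j(x)=\frac1{\Gamma(\beta)\Gamma(1-\beta)}\int_{-\infty}^x(x-y)^{-\beta}b_j'(y)\,dy .
\]
Each $h_j$ is bounded, vanishes near $-\infty$, and is $O(x^{-\beta-1})$ at $+\infty$. The beta integral gives $\int g_sh_j=b_j(s)$. So the $h_j$ are linearly independent elements of $L^2(\R)$, and
\[
\Big\langle f,\Big(\sum_jz_jh_j\Big)^{\otimes q}\Big\rangle=\sum_j\lambda_jz_j^q,\qquad\lambda_j=\int wb_j^q>0 .
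\]
Write the projection of the white noise on the span of the $h_j$ as $\sum_jz_jh_j$. Then $z$ is a centered Gaussian vector with invertible covariance $\Sigma$, independent of the orthogonal part of the noise. Conditionally on that part, $F=Q(z)$, where $Q$ is a polynomial of degree $q$ with leading part $\sum_j\lambda_jz_j^q$.

We remove the lower order terms by Weyl differencing, in the spirit of G\"otze's symmetrization \cite{Gotze}. Two independent copies of $z$ can be written as $a+y$ and $a-y$, with $a$ and $y$ independent of law $\mathcal N(0,\Sigma/2)$. For fixed $Q$, this gives
\[
|Ee^{iuQ(z)}|^2=Ee^{iu(Q(a+y)-Q(a-y))}.
\]
Repeat this step in the variable $a$, using Jensen's inequality each time. After $q$ steps,
\[
|Ee^{iuQ(z)}|^{2^q}\le E\exp\Big(iu\,2^qq!\sum_j\lambda_jy^1_j\cdots y^q_j\Big),
\]
where the vectors $y^k\sim\mathcal N(0,2^{-k}\Sigma)$ are independent. Integrating out $y^q$ bounds the right side by $E\exp(-\kappa u^2\sum_j(y_j^1\cdots y_j^{q-1})^2)$ for some $\kappa>0$.

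The joint density of the $y^k_j$ is at most a constant times that of i.i.d.\ centered normal variables with a large variance. Since $e^{-x}\le x^{-1/4}$ and $E|N|^{-1/2}<\infty$, the last expectation is at most $K|u|^{-n/2}$. The constant does not depend on the lower order terms of $Q$. Hence $|\phi_F(u)|\le K|u|^{-n/2^{q+1}}$, and $n$ is arbitrary.
\end{proof}

\subsection{Random walks}

Let $G_t=\epsilon_1+\dots+\epsilon_{\lfloor t\rfloor}$, where the $\epsilon_k$ are i.i.d., non-constant and square integrable. Put $\rho=e^\theta$. Then $X_n=\rho X_{n-1}+\epsilon_n$, and $\xi=\sum_{k\ge1}\rho^{-k}\epsilon_k$ has no atoms by L\'evy's theorem on infinite convolutions. Along the integers, Lemma \ref{expansion} gives
\[
\rho^n(\widetilde\theta_n-\theta)\law2\theta\rho\;\xi'/\xi,
\]
where $\xi'$ is an independent copy of $\xi$. For centered errors, $\xi'/\xi$ is also the limit of the normalized discrete least squares estimator \cite{Anderson}.

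\begin{proposition}
(i) Suppose that $\epsilon_1$ is infinitely divisible or that $\phi_{\epsilon_1}\ge0$. If $\xi'/\xi$ is centered Cauchy, then $\epsilon_1$ is centered Gaussian.

(ii) The function
\begin{equation}\label{dens}
x\longmapsto\frac1\pi\,\frac{31z^3+125z^2+664z+1280}{(z+4)(z^2+64)(z^2+6z+25)},\qquad z=\frac{x^2}4,
\end{equation}
is a probability density with finite variance. If $\epsilon_1$ has this density and $\rho=5$, then $\xi'/\xi\eqlaw\C$.
\end{proposition}

\begin{proof}
(i) Either hypothesis passes from $\epsilon_1$ to $\xi$. So $\xi$ is centered Gaussian, by Proposition \ref{quot} or Lemma \ref{laha}(a). Cram\'er's theorem gives the claim.

(ii) We start from the law used in \cite{Laha1}, rescaled to have density $4/(\pi(4+x^4))$. A variable $\zeta$ with this density satisfies
\[
\phi_\zeta(u)=e^{-|u|}(\cos u+\sin|u|),\qquad M_\zeta(s)=\frac{2^{(s-1)/2}}{\sin(\pi(1+s)/4)} .
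\]
Thus $M_\zeta(s)M_\zeta(-s)=1/\cos(\pi s/2)=E|\C|^s$, and the quotient of two independent copies of $\zeta$ is standard Cauchy.

Put $\chi(u)=e^{-4|u|}(2\cos4u+2\sin2|u|-1)$. Expanding the product shows that $\chi(u)\phi_\zeta(u)=\phi_\zeta(5u)$. Moreover, with $z=x^2/4$,
\[
\int_0^\infty\chi(u)\cos(ux)\,du=\frac{2(z+8)}{z^2+64}+\frac{5-z}{z^2+6z+25}-\frac1{z+4},
\]
which is $\pi$ times (\ref{dens}). The function (\ref{dens}) is positive and is $O(x^{-4})$. Since $\chi(0)=1$, it is a density with finite variance and characteristic function $\chi$. Finally,
\[
\phi_\zeta(u)=\phi_\zeta(5^{-n}u)\prod_{k=1}^n\chi(5^{-k}u)\longrightarrow\phi_\xi(u)\quad\text{as }n\to\infty,
\]
so $\xi\eqlaw\zeta$.
\end{proof}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We collect here the proofs postponed in Section 2.

\begin{proof}[Proof of Lemma \ref{expansion}]
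Write $R_t$ for any process such that $e^{-\varepsilon t}R_t\to0$ in probability for every $\varepsilon>0$. By $(\mathcal A1)$ and the Cauchy-Schwarz inequality, $U_t+G_t$, $\eta_t-G_t$ and $\int_0^tU_s^2ds$ are almost surely $O(e^{\varepsilon t})$ for every $\varepsilon>0$. So $U_t$, $\eta_t$ and $\int_0^tU_s^2ds$ are all of type $R_t$.

The solution of (\ref{OU}) is $X_t=e^{\theta t}\xi-U_t$. The function $U+\eta$ is absolutely continuous, starts from $\xi$, and has derivative $\theta(U-\eta)$. Hence
\[
2\theta\int_0^te^{\theta s}U_s\,ds=e^{\theta t}(U_t+\eta_t)-\xi .
\]
Expanding the squares, we obtain
\[
X_t^2-2\theta\int_0^tX_s^2ds=2\xi e^{\theta t}\eta_t+U_t^2-\xi^2-2\theta\int_0^tU_s^2ds=2\xi e^{\theta t}\eta_t+R_t .
\]
It follows that $2\theta\int_0^tX_s^2ds=e^{2\theta t}\xi^2+e^{\theta t}R_t$. Whenever this quantity is positive,
\[
e^{\theta t}\big(\widetilde\theta_t-\theta\big)=\theta\,\frac{2\xi\eta_t+e^{-\theta t}R_t}{\xi^2+e^{-\theta t}R_t}.
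\]
This proves the first claim.

On $\{\xi=0\}$, the function $D_t=\int_0^tX_s^2ds=\int_0^tU_s^2ds$ grows subexponentially. Either $D\equiv0$, and then $\widetilde\theta\equiv0$, or for large $T$
\[
\frac1T\int_T^{2T}\widetilde\theta_t\,dt=\frac1{2T}\log\frac{D_{2T}}{D_T}\longrightarrow0 .
\]
Since $\widetilde\theta_t\ge0$, the proportion of $t\in[T,2T]$ with $\widetilde\theta_t>\theta/2$ tends to $0$ on this event. Taking expectations,
\[
\frac1T\int_T^{2T}P\big(\xi=0,\ \widetilde\theta_t>\theta/2\big)\,dt\longrightarrow0 .
\]
If $\widetilde\theta_t\to\theta$ in probability, the integrand tends to $P(\xi=0)$, which is therefore zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{quot}]
\emph{The listed pairs have a Cauchy quotient.} This is clear for (i). For (ii), the martingale $e^{-t}Y_t$ converges almost surely to a standard normal variable $Y_*$. In particular $\tau_m<\infty$. By the strong Markov property,
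\[
Y_*=e^{-\tau_m}(Y_{\tau_m}+N'),
\]
where $N'$ is standard normal and independent of $(\tau_m,Y_{\tau_m})$. Hence $|Y_*|\eqlaw e^{-\tau_m}|N'+m|$; identities of this type are familiar from square root boundary problems \cite{Shepp}. Since $N$ is symmetric,
\[
\frac{Ne^{\tau_m}}{N'+m}\eqlaw\frac N{Y_*}\eqlaw\C .
\]

\emph{The law of $Ne^{\tau_m}$ is infinitely divisible.} This step is not needed for the theorems. Let $m>0$. Then $\tau_m$ is the passage time of the diffusion $|Y|$ from its reflecting endpoint $0$ to $m$. Such a time is distributed as a convergent series of independent exponential variables \cite{Kent}. So $2\tau_m$ is a generalized gamma convolution. Bondesson \cite{Bond} proved that the exponential of a generalized gamma convolution is again one. Hence $e^{2\tau_m}$ is infinitely divisible, and so is $Ne^{\tau_m}$ by subordination \cite[Theorem 30.1]{Sato}.

\emph{There are no other pairs.} After scaling, assume $\eta/\xi\eqlaw\C$. For real $|s|<1$ we have $M_\eta(s)M_\xi(-s)=E|\C|^s<\infty$. So, for $\zeta=\xi$ and $\zeta=\eta$, the function $M^-_\zeta(s)=E(\operatorname{sgn}(\zeta)|\zeta|^s)$ is holomorphic on the strip $|\re s|<1$. The symmetry of $\C$ gives $M_\eta^-(s)M_\xi^-(-s)=0$ there, so one factor vanishes identically. By uniqueness of Fourier transforms, the corresponding variable is symmetric. Since $1/\C\eqlaw\C$, we may assume that it is $\eta$.

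As $\eta$ is symmetric and infinitely divisible, the L\'evy-Khintchine formula gives $\phi_\eta(u)\ge e^{-A(1+u^2)}$ for some $A>0$. Thus, for $u,y>0$,
\[
e^{-u}=E\phi_\eta(u/\xi)\ge P(|\xi|\ge y)\,e^{-A(1+u^2/y^2)} .
\]
The choice $u=y^2/(2A)$ yields
\[
P(|\xi|\ge y)\le e^{A-y^2/(4A)} .
\]
On the other hand, an infinitely divisible variable $\xi$ with nonzero L\'evy measure has $Ee^{a|\xi|\log|\xi|}=\infty$ for all large $a$ \cite[Theorem 26.1]{Sato}. So $\xi$ is Gaussian, and up to a nonzero factor it is either $1$ or distributed as $N+m$ with $m\ge0$.

Finally, $M_\eta(it)M_\xi(-it)=1/\cosh(\pi t/2)$ never vanishes. So the law of $\xi$ determines that of $|\eta|$, and hence that of the symmetric variable $\eta$. It must therefore be the law found in the first step. Equal laws, or zero means, exclude (i) and force $m=0$ in (ii), which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mono}]
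Write $Ee^{iuG_1}=e^{-\Psi(u)}$, where $\Psi(u)=\frac12\sigma^2u^2+\int(1-\cos uy)\,\nu(dy)$. Then $\phi_\xi=e^{-\psi}$ with $\psi$ finite and continuous \cite[Section 17]{Sato}, and for $u\ge0$
\[
\psi(u)=\int_0^\infty\Psi(ue^{-\theta s})\,ds=\frac1\theta\Big(\frac{\sigma^2u^2}4+\int k(u|y|)\,\nu(dy)\Big),\qquad k(z)=\int_0^z\frac{1-\cos v}v\,dv .
\]
The function $k$ increases strictly to infinity, and hence so does $\psi$.

It remains to show that $k(z)/z^2$ is strictly decreasing. Its derivative is $-d(z)/z^3$, where $d(z)=2k(z)-(1-\cos z)$. We have $d(0)=0$ and
\[
d'(z)=\frac4z\sin\frac z2\Big(\sin\frac z2-\frac z2\cos\frac z2\Big)>0\qquad\text{for }0<z\le\pi .
\]
So $d>0$ on $(0,\pi]$. For $z\ge\pi$, $d(z)\ge2k(\pi)-2=d(\pi)>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{factor}]
Let $\C$ and a standard exponential variable $\mathbf e$ be independent of the other variables. For $u>0$,
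\[
P(V_1>u|\C|)=E\phi(u\C)=Ee^{-u|\zeta_1|}=P(\mathbf e>u|\zeta_1|).
\]
Letting $u\to\infty$ gives $P(\zeta_1=0)=0$, and then $V_1/|\C|\eqlaw\mathbf e/|\zeta_1|$. Take moments of order $it$, and recall that $E|\C|^{it}=1/\cosh(\pi t/2)$ and $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)$. We obtain
\[
E|\zeta_1/\zeta_2|^{it}=E(V_1/V_2)^{it}\,\frac{\sinh(\pi t)}{\pi t\cosh^2(\pi t/2)}=E(V_1/V_2)^{it}\,\frac{\tanh(\pi t/2)}{\pi t/2}.
\]
The last factor equals $\frac8{\pi^2}\sum_{k\ge0}\big((2k+1)^2+t^2\big)^{-1}$. This is the Fourier transform of
\[
\frac4{\pi^2}\sum_{k\ge0}\frac{e^{-(2k+1)|y|}}{2k+1}=\frac2{\pi^2}\log\coth\frac{|y|}2=p(y),
\]
which completes the proof.
\end{proof}

\end{document}
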